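# HOW WRONG CAN AN EXTRAPOLATED GRADIENT BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic variants of AMSGrad and Adam guess the next gradient by regularized minimal polynomial extrapolation (RMPE), on the premise that recent gradients follow an unknown linear recurrence. We ask how far this guess can be from the fixed point of the recurrence when there is no spectral gap. Without regularization we find the exact answer for two classes of recurrences. For monotone recurrences, extrapolation multiplies the initial error by at most $\sqrt{(11+\sqrt{13})/8}\approx1.3512$, in every dimension and for every window length. For symmetric recurrences with arbitrary spectrum we determine the optimal factor for each window length. These factors increase to the positive root $1.19967\ldots$ of $\gamma\tanh\gamma=1$. The same constants are the sharp worst-case error ratios of GMRES on real monotone systems and of MINRES on symmetric indefinite systems. For nonexpansive recurrences we obtain the factor $1.681$ for every regularization parameter, together with bounds under noise and a regret guarantee.

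## 1 INTRODUCTION

An optimistic learner moves along a guess $m_t$ before it sees the gradient $g_t$, and its regret is governed by the errors $\|g_t-m_t\|$ (Chiang et al. (2012); Rakhlin & Sridharan (2013)). The paper *Optimistic Acceleration for Optimization* (Anonymous; OAO below) brings this idea to AMSGRAD and ADAM. It obtains the guess by feeding the last $r+1$ gradients to the RMPE algorithm of Scieur et al. (2016). The choice is motivated by a linear model for the gradients whose matrix need not be symmetric.

Part of the appeal of optimism is that a poor guess should cost only a constant factor. This requires the guess to be of the same size as the gradients, and it is not clear that RMPE has this property. Its coefficients are signed, and they can be enormous when the regularization is small. Moreover, RMPE minimizes a residual, whereas the learner uses the extrapolated vector itself as a step. The usual conversion from residual to error loses the inverse spectral gap of the recurrence, which is large when training is slow.

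In this paper we ask for the worst factor by which RMPE can amplify the error of its input. We show that the factor is an absolute constant for two classes. The *symmetric* class contains gradient descent on any quadratic, convex or not, with any step size. The *monotone* class contains all nonexpansive recurrences, as well as gradient descent-ascent on convex-concave quadratics. We compute the optimal constants for unregularized extrapolation (Theorems 1 and 2). We then treat arbitrary regularization (Theorem 3) and noisy gradients (Theorem 4). These are safety guarantees: they limit the harm that the guess can do, and they do not assert a speed-up.

## 2 PRELIMINARIES

All spaces are real and finite-dimensional. We use the Euclidean norm for vectors and the operator norm for matrices.

### 2.1 BRIEF REVIEW OF OPTIMISTIC UPDATES

Let $\Pi$ be the projection onto a compact convex set of diameter $D$. Starting from a feasible $w_1=w_{1/2}$ and $m_1=0$, the basic optimistic update is
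$$w_{t+\frac12}=\Pi[w_{t-\frac12}-\eta g_t],\qquad w_{t+1}=\Pi[w_{t+\frac12}-\eta m_{t+1}].\tag{1}$$
For convex losses $\ell_t$ with $g_t=\nabla\ell_t(w_t)$, and for arbitrary guesses, it satisfies (Rakhlin & Sridharan (2013))
$$\mathrm{Regret}_T\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t-m_t\|^2.\tag{2}$$

### 2.2 BRIEF REVIEW OF RMPE

We relabel the current window as $g_0,\dots,g_r$, where $r\ge2$.

**Algorithm 1** RMPE (Scieur et al. (2016))

1. Form $U=[g_1-g_0,\dots,g_r-g_{r-1}]$.
2. Find $c$ minimizing $Q(c):=(\|Uc\|^2+\lambda\|c\|^2)^{1/2}$ subject to $\mathbf 1^\top c=1$.
3. Return $m=\sum_{i=0}^{r-1}c_ig_i$.

We allow $\lambda=0$, in which case any minimizer may be taken. The linear model of OAO is
$$g_{i+1}-g^*=A(g_i-g^*),\qquad 0\le i<r.\tag{3}$$
Write $B=I-A$, $e=g_0-g^*$ and $u=m-g^*$. We call the window **symmetric** if $B=B^\top$, **monotone** if $B+B^\top\succeq0$, and **nonexpansive** if $\|A\|\le1$. The last condition is equivalent to $\langle y,By\rangle\ge\frac12\|By\|^2$ for all $y$, so it implies monotonicity.

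Let $\mathcal K_j=\mathrm{span}(Be,\dots,B^je)$, with $\mathcal K_0=\{0\}$. The affine hull of $g_0-g^*,\dots,g_{r-1}-g^*$ is $e+\mathcal K_{r-1}$, and $Uc=-B\sum_ic_i(g_i-g^*)$. Hence for $\lambda=0$,
$$u\in\arg\min\{\|By\|:\ y\in e+\mathcal K_{r-1}\}.\tag{4}$$
Thus $u$ is the error after $r-1$ steps of GMRES (Saad & Schultz (1986)) with matrix $B$ and initial error $e$. For symmetric $B$ the method is MINRES (Paige & Saunders (1975)). This equivalence is classical (Sidi (1988)). Note that (4) does not change when $B$ is multiplied by a positive number.

## 3 ERROR AMPLIFICATION OF RMPE

### 3.1 THEORETICAL ANALYSIS WITHOUT REGULARIZATION

We first express (4) in coordinates that do not involve the spectrum of $B$. Call $(B,e)$ **regular** if $\dim\mathcal K_r=r$ and, for each $0\le j<r$, there is $u_j\in e+\mathcal K_j$ with $v_j:=Bu_j\perp\mathcal K_j$. Appendix A shows that it suffices to prove the upper bounds of this subsection for regular pairs.

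For a regular pair the $v_j$ are nonzero. Rescale $B$ so that the weights $\omega_j:=\|v_j\|^{-2}$ sum to one, and set
$$f_i=\langle e,v_i\rangle,\qquad\Gamma_{ij}=\langle u_j,v_i\rangle,\qquad\|h\|_\omega^2=\sum_i\omega_ih_i^2.$$
Let $e_\perp$ be the component of $e$ orthogonal to $\mathcal K_r$.

**Lemma 1.** *(a) For a regular pair, the $v_i$ are orthogonal and $\Gamma_{ij}=f_i$ for $j\le i$. Every $y\in e+\mathcal K_{r-1}$ has the form $\sum_ja_ju_j$ with $\sum_ja_j=1$, and*
$$y=e_\perp+\sum_i\omega_i(\Gamma a)_iv_i,\qquad\|By\|^2=\sum_j\frac{a_j^2}{\omega_j}.$$
*The minimizer in (4) has $a=\omega$. In particular $\|Bu\|=1$ and*
$$\|e\|^2=\|e_\perp\|^2+\|f\|_\omega^2,\qquad\|u\|^2=\|e_\perp\|^2+\|\Gamma\omega\|_\omega^2.\tag{5}$$

*(b) Conversely, let $\omega$ be a positive probability vector. Suppose that $\Gamma_{ij}=f_i$ for $j\le i$, that $\Gamma_{j-1,j}\ne f_{j-1}$ for $1\le j<r$, and that $f_{r-1}\ne0$. Then $(\omega,\Gamma)$ comes from a regular pair in $\mathbb R^r$ with $e_\perp=0$. The matrix $B$ is symmetric, or monotone, whenever $\Gamma$ is.*

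The proof is in Appendix A.

Now let $B$ be monotone. Since $\Gamma_{ij}=\langle u_j,Bu_i\rangle$, the matrix $(\Gamma+\Gamma^\top)/2$ is the Gram matrix of some vectors $\sigma_0,\dots,\sigma_{r-1}$. Its diagonal gives $f_i=\|\sigma_i\|^2$. For $j>i$ we get
$$\Gamma_{ij}=2\langle\sigma_i,\sigma_j\rangle-\Gamma_{ji}=\|\sigma_i\|^2-\|\sigma_i-\sigma_j\|^2.$$
Therefore, whenever $\sum_ja_j=1$,
$$(\Gamma a)_i=\|\sigma_i\|^2-\sum_{j>i}a_j\|\sigma_i-\sigma_j\|^2.\tag{6}$$
Our question has become a quartic inequality for a weighted list of points. Put
$$\Lambda:=\frac{11+\sqrt{13}}8=1.82569\ldots$$

**Lemma 2.** *For every probability vector $\omega$, of any length, and all vectors $\sigma_i$,*
$$\sum_i\omega_i\Big(\|\sigma_i\|^2-\sum_{j>i}\omega_j\|\sigma_i-\sigma_j\|^2\Big)^2\le\Lambda\sum_i\omega_i\|\sigma_i\|^4.$$

Appendix B proves this lemma. Together with (5) and (6), it gives the upper bound in the following theorem. The extremal example is in Appendix C.

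**Theorem 1.** *For a monotone window and $\lambda=0$,*
$$\|m-g^*\|\le\sqrt\Lambda\,\|g_0-g^*\|.$$
*Equality occurs with $r=2$ in dimension two. The constant remains optimal if we require $\|A\|<1$.*

For symmetric $B$, Lemma 1 gives $\Gamma_{ij}=f_{\max(i,j)}$, so $\Gamma\omega$ is linear in $f$. This allows us to solve the problem for each window length. Let $\gamma_1=1$. For $r\ge2$, let $\gamma_r$ be the unique root in $(1,\infty)$ of
$$\gamma=r\tanh\Big(\frac1r\operatorname{artanh}\frac1\gamma\Big).\tag{7}$$
For instance, $\gamma_2^2=4/3$ and $\gamma_3^2=6\sqrt3-9$. Since $r\tanh(x/r)$ increases to $x$ for $x>0$, the numbers $\gamma_r$ increase to the positive root $1.19967\ldots$ of $\gamma\tanh\gamma=1$.

**Theorem 2.** *Consider a symmetric window with arbitrary eigenvalues, and let $\lambda=0$. Then*
$$\|m-g^*\|\le\gamma_r\|g_0-g^*\|,$$
*and $\gamma_r$ is optimal for every $r$. Moreover, if $m^{(j)}$ is the output for the shorter window $g_0,\dots,g_j$, where $1\le j\le r$, then*
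$$\|m-g^*\|\le\gamma_{r-j+1}\|m^{(j)}-g^*\|,\qquad\|m-g_0\|\le\|g^*-g_0\|.$$

The proof is in Appendix D. In the language of linear solvers, the error of MINRES never exceeds any of its earlier values by as much as 20%, however indefinite the matrix is. When MINRES starts from zero, no iterate is longer than the solution.

### 3.2 THEORETICAL ANALYSIS WITH REGULARIZATION AND NOISE

The ridge term in Algorithm 1 is itself the residual of an orthogonal recurrence. Appending this recurrence to the gradients reduces the case $\lambda>0$ to Theorem 1 (Appendix E).

**Theorem 3.** *Let $\lambda\ge0$. A monotone window satisfies $\|m-g^*\|^2\le\Lambda(\|e\|^2+\lambda r/4)$. A nonexpansive window satisfies*
$$\|m-g^*\|\le\sqrt{1+\Lambda}\,\|g_0-g^*\|\le1.681\,\|g_0-g^*\|.$$

To handle noise we need the same kind of bound for coefficients that are only approximately optimal.

**Lemma 3.** *Consider a nonexpansive window and $\lambda>0$. If $\mathbf 1^\top c=1$ and $Q(c)$ is at most $K$ times the minimum in Algorithm 1, then $\|\sum_ic_ig_i-g^*\|\le\sqrt{10}\,K\|e\|$.*

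**Theorem 4.** *Fix $A\in\mathbb R^{d\times d}$ with $\|A\|\le1$ and $e\in\mathbb R^d$. Suppose that $g_i=g^*+A^ie+n_i$ for $0\le i\le r$.*

*(a) If the $n_i$ are arbitrary, $\nu=\|[n_0,\dots,n_r]\|>0$ and $\lambda\ge4\nu^2$, then*
$$\|m-g^*\|\le14\|e\|+2\nu/\sqrt r.$$

*(b) If the $n_i$ are independent $\mathcal N(0,\nu^2I/d)$ vectors and $d\ge100(r+1)$, then with probability at least $1-3\exp(-d/200)$, simultaneously for all $\lambda>0$,*
$$\|m-g^*\|\le10\sqrt{\|e\|^2+\nu^2}.$$

The proofs are in Appendices F and G. Part (b) shows that isotropic Gaussian noise in high dimension calls for no lower bound on $\lambda$. We can now return to the learner.

**Corollary 1.** *Let $T>r+1$. Run (1) with $m_t=0$ for $t\le r+1$, and afterwards compute $m_t$ from $g_{t-r-1},\dots,g_{t-1}$ by Algorithm 1. Suppose that all these windows are nonexpansive with a common $g^*$. The matrix $A$ and the parameter $\lambda\ge0$ may vary between windows. Then*
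$$\mathrm{Regret}_T\le\frac{D^2}{2\eta}+\frac\eta2\Big(\sum_{t\le r+1}\|g_t\|^2+7.2\sum_{t\le T}\|g_t-g^*\|^2\Big).$$

*Proof.* For $t>r+1$, Theorem 3 gives $\|g_t-m_t\|\le\|g_t-g^*\|+1.681\|g_{t-r-1}-g^*\|$. Apply Minkowski's inequality and (2), and note that $2.681^2<7.2$. □

When $g^*=0$ and $\eta$ is tuned, this bound is at most $2.7$ times the bound (2) without a guess.

### 3.3 COMPARISON WITH SCIEUR ET AL. (2016) AND RESULTS ON KRYLOV METHODS

Scieur et al. (2016) assume that $A$ is symmetric with $0\preceq A\preceq\sigma I$ and $\sigma<1$. Their error bounds (Propositions 2.3 and 3.4 of the arXiv version) contain the factor $1/(1-\sigma)$ or $\|(I-A)^{-1}\|$. These bounds decay with $r$ and are better than ours when the gap is large, but they diverge as it closes. Their coefficient bound $\|c\|^2\le(1+\|U\|^2/\lambda)/r$ needs no gap, but diverges as $\lambda\to0$. Theorem 3 is uniform in both limits and does not use symmetry. Its proof uses a variant of their coefficient bound for large $\lambda$.

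For symmetric positive definite $B$, the error of the minimal residual method decreases monotonically (Hestenes & Stiefel (1952); Fong & Saunders (2012)). This is the closest predecessor of Theorems 1 and 2. Section 4 shows that it fails in both of our classes. For monotone $B$ and $r=2$, the inequality $\|Be\|^2\le2\|e\|\|B^2e\|$ of Kato (1971) gives the factor $3$. Hanke (1995) develops the regularization theory of conjugate gradient type methods, including a variant for indefinite problems.

For nonsymmetric matrices, bounds based on the numerical range control the residual (Eisenstat et al. (1983); Bollapragada et al. (2023); Embree (2023)). The recent condition-free guarantees of Dereziński et al. (2026) concern backward error. To our knowledge, the optimal forward error constants $\sqrt\Lambda$ and $\gamma_r$ are new.

Two ingredients of our coordinates are known. The minimal residual iterate is a weighted average of the Galerkin iterates, whose errors are the $u_j$ (Brown (1991); Zhou & Walker (1994)). The pattern $f_{\max(i,j)}$ is, up to diagonal scaling, the classical form of the inverse of a symmetric tridiagonal matrix.

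## 4 EXAMPLES

All examples have $r=2$ and $g^*=0$, and can be checked by hand. The first three have $\lambda=0$.

**A monotone window.** Take $B=\begin{pmatrix}4&6\\-2&1\end{pmatrix}$ and $e=(1,2)$. Then $Be=(16,0)$ and $u=(-11/5,2)$. The ratio $\|u\|^2/\|e\|^2=1.768$ is already close to $\Lambda$.

**A saddle.** Take $B=\begin{pmatrix}-2&2\sqrt2\\2\sqrt2&-1\end{pmatrix}$ and $e=(1,2\sqrt2)$. Then $Be=(6,0)$ and $u=(2,2\sqrt2)$, so $\|u\|^2/\|e\|^2=4/3=\gamma_2^2$.

**Convergence of the recurrence is not enough.** Take $B=\epsilon\begin{pmatrix}\delta&0\\1&\delta\end{pmatrix}$ and $e=(1,0)$, where $0<\epsilon,\delta<1$. Then $A$ has spectral radius below one and $\|A-I\|\le2\epsilon$. However,
$$u=e-\frac{\delta^2+2}{\delta(\delta^2+4)}(\delta,1),$$
so $\|u\|\ge1/(2\delta)$. Thus model (3) alone gives no bound.

**Arbitrary noise requires regularization.** Take the scalar window $(0,1,2-\sqrt\lambda)$ with $0<\lambda\le1$, viewed as pure noise. Then $e=0$ and $\nu\le\sqrt5$, while $m=\frac13+\frac1{3\sqrt\lambda}$. Hence Theorem 4(a) needs a lower bound on $\lambda/\nu^2$.

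## 5 EXTENSIONS AND FUTURE WORK

Lemma 3 also covers a change of metric, such as the one induced by a fixed preconditioner. Let $\lambda>0$, and suppose that $A$ is nonexpansive in the norm $\|H^{1/2}\cdot\|$, where $I\preceq H\preceq\kappa I$. Applying the lemma to the window $H^{1/2}g_i$ with $K=\sqrt\kappa$ gives $\|m-g^*\|\le\sqrt{10}\,\kappa\|e\|$.

We leave two questions open. First, the best constant valid for all $\lambda$ and all nonexpansive windows lies between $\sqrt\Lambda$ and $\sqrt{1+\Lambda}$, and we have not determined it. Second, our assumptions concern the observed windows. We have not shown that the gradients produced by optimistic AMSGRAD, with momentum and a changing preconditioner, satisfy them.

## References

Anonymous. Optimistic acceleration for optimization. Manuscript under double-blind review.

R. Bollapragada, D. Scieur, and A. d'Aspremont. Nonlinear acceleration of momentum and primal-dual algorithms. *Mathematical Programming*, 2023.

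P. N. Brown. A theoretical comparison of the Arnoldi and GMRES algorithms. *SIAM J. Sci. Stat. Comput.*, 1991.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Dereziński, Y. Nakatsukasa, and E. Rebrova. Towards universal convergence of backward error in linear system solvers. *arXiv:2604.16075*, 2026.

S. C. Eisenstat, H. C. Elman, and M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM J. Numer. Anal.*, 1983.

M. Embree. Extending Elman's bound for GMRES. *arXiv:2312.15022*, 2023.

D. C.-L. Fong and M. A. Saunders. CG versus MINRES: An empirical comparison. *SQU Journal for Science*, 2012.

M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, 1995.

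M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.*, 1952.

T. Kato. On an inequality of Hardy, Littlewood, and Pólya. *Advances in Mathematics*, 1971.

C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM J. Numer. Anal.*, 1975.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

Y. Saad and M. H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Stat. Comput.*, 1986.

D. Scieur, A. d'Aspremont, and F. Bach. Regularized nonlinear acceleration. *NIPS*, 2016. Extended version, arXiv:1606.04133.

A. Sidi. Extrapolation vs. projection methods for linear systems of equations. *J. Comput. Appl. Math.*, 1988.

L. Zhou and H. F. Walker. Residual smoothing techniques for iterative methods. *SIAM J. Sci. Comput.*, 1994.

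## A Proof of Lemma 1 and reduction to regular pairs

*Part (a).* Each $v_j$ is $Be$ plus a combination of $B^2e,\dots,B^{j+1}e$, so it is nonzero. For $i<j$ we have $v_i\in\mathcal K_{i+1}\subseteq\mathcal K_j$, so $v_i\perp v_j$. Hence the $v_j$ form an orthogonal basis of $\mathcal K_r$. The $u_j$ are then linearly independent and form an affine basis of $e+\mathcal K_{r-1}$.

For $j\le i$, the vector $u_j-e\in\mathcal K_j$ is orthogonal to $v_i$, which gives $\Gamma_{ij}=f_i$. The formulas for $y$ and $\|By\|^2$ follow by orthogonal expansion. By Cauchy–Schwarz, $\sum_ja_j^2/\omega_j\ge1$, with equality only at $a=\omega$.

*Part (b).* Subtracting the first column of $\Gamma$ from the others shows that
$$\det\Gamma=\pm f_{r-1}\prod_{j=1}^{r-1}(\Gamma_{j-1,j}-f_{j-1})\ne0.$$
Choose orthogonal $v_i\in\mathbb R^r$ with $\|v_i\|^{-2}=\omega_i$. The vectors $u_j=\sum_i\omega_i\Gamma_{ij}v_i$ form a basis. Define $Bu_j=v_j$ and $e=u_0$.

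We have $u_j-e\in\mathrm{span}(v_0,\dots,v_{j-1})$. If this span equals $\mathcal K_j$, then $v_j=Bu_j\in\mathcal K_{j+1}$, and counting dimensions gives $\mathrm{span}(v_0,\dots,v_j)=\mathcal K_{j+1}$. By induction the pair is regular. Finally, $\langle u_j,Bu_i\rangle=\Gamma_{ij}$, which proves the last assertion. □

*Reduction to regular pairs.* Let $B$ be symmetric or monotone. In both cases $\ker B\perp\operatorname{ran}B$. Indeed, for monotone $B$, the equation $By=0$ gives $\langle y,(B+B^\top)y\rangle=0$, hence $(B+B^\top)y=0$ and $B^\top y=0$.

Suppose that $\dim\mathcal K_r<r$. Then $\mathcal K_{r-1}=\mathcal K_r$ is an invariant subspace contained in $\operatorname{ran}B$, so $B$ is bijective on it. Since it contains $Be$, the minimum in (4) is zero. Thus $u\in\ker B$ is orthogonal to $\mathcal K_{r-1}$. It is the shortest vector of $e+\mathcal K_{r-1}$, and $\|e-u\|\le\|e\|$. All upper bounds in Theorems 1 and 2 then hold with constant one.

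Suppose that $\dim\mathcal K_r=r$, and let $B_\tau=B+\tau I$. The vectors $e,B_\tau e,\dots,B_\tau^{r-1}e$ are independent for every $\tau$. The vector $u_j$ exists for $(B_\tau,e)$ whenever the matrix $[\langle B_\tau^ke,B_\tau^{l+1}e\rangle]_{k,l=1}^j$ is nonsingular. For large $\tau$ this matrix has positive definite symmetric part, so its determinant is a nonzero polynomial in $\tau$. Hence $(B_\tau,e)$ is regular for all small $\tau>0$, and it belongs to the same class as $(B,e)$. Since $U$ has full column rank, $m$ and all $m^{(j)}$ are continuous at $\tau=0$. The bounds pass to the limit. □

## B Proof of Lemma 2

For nonnegative weights with sum $Z$, define
$$h_i=Z\|\sigma_i\|^2-\sum_{j>i}\omega_j\|\sigma_i-\sigma_j\|^2,\qquad J=\sum_i\omega_ih_i^2-\Lambda Z^2\sum_i\omega_i\|\sigma_i\|^4.$$
The function $J$ is homogeneous of degree three in $\omega$. Suppose that $J>0$ for some list with $Z=1$, and take such a list of minimal length. It has at least two entries because $\Lambda>1$.

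**Step 1: an extremal list.** Keep $\sigma_1,\sigma_2,\dots$ fixed, and maximize $J$ over $\sigma_0$ and over probability vectors $\omega$. Put
$$s=\omega_0,\quad F=\sum_{j\ge1}\omega_j\|\sigma_j\|^2,\quad\Sigma=\sum_{j\ge1}\omega_j\sigma_j,\quad V(x)=F-2\langle x,\Sigma\rangle-s\|x\|^2.$$
Then $h_0=-V(\sigma_0)$ and $h_1=-V(\sigma_1)$. The vector $\sigma_0$ enters $J$ only through $s\,(V(\sigma_0)^2-\Lambda\|\sigma_0\|^4)$. The bracket is nonnegative at the origin and negative outside a ball that does not depend on $\omega$. So the maximum is attained.

At a maximizer all weights are positive and $\sigma_0\ne\sigma_1$. Otherwise, deleting or merging entries would give a shorter list with the same $J$.

**Step 2: optimality conditions.** By the Lagrange condition and Euler's identity, $\partial J/\partial\omega_i=3J>0$ for every $i$. Set
$$P=V(\sigma_0),\qquad E=2\sum_i\omega_i\big(\Lambda\|\sigma_i\|^4-h_i\|\sigma_i\|^2\big).$$
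Differentiation gives
$$\frac{\partial J}{\partial\omega_0}=P^2-\Lambda\|\sigma_0\|^4-E,\qquad\frac{\partial J}{\partial\omega_1}=V(\sigma_1)^2-\Lambda\|\sigma_1\|^4-E+2sP\|\sigma_1-\sigma_0\|^2.\tag{8}$$
Using $h_i\le\|\sigma_i\|^2$ and Cauchy–Schwarz,
$$E\ge2s\big(\Lambda\|\sigma_0\|^4+P\|\sigma_0\|^2\big)+\frac{2(\Lambda-1)F^2}{1-s}\ge0.\tag{9}$$
Thus $P^2>\|\sigma_0\|^4$. Since $-P=h_0\le\|\sigma_0\|^2$, we have $P>0$. If $\sigma_0=0$, then $P=F$ and $E\ge F^2$, which contradicts $\partial J/\partial\omega_0>0$. We may therefore rescale all vectors so that $\|\sigma_0\|=1$.

Stationarity in $\sigma_0$ gives $\Sigma=-M\sigma_0$, where $M=s+\mu$ and $\mu=\Lambda/P>0$. Hence $P=F+2M-s$. Cauchy–Schwarz gives $M^2\le(1-s)F$, and so
$$\Lambda=P\mu\ \ge\ \psi(M,s):=\Big(\frac{M^2}{1-s}+2M-s\Big)(M-s).\tag{10}$$
From (8) and (9) we also have
$$P^2-\Lambda>2s(\Lambda+P)+\frac{2(\Lambda-1)F^2}{1-s}.\tag{11}$$

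Next let $p=\langle\sigma_1-\sigma_0,\sigma_0\rangle$ and $q=\|\sigma_1-\sigma_0\|^2$, so that $q>0$ and $p^2\le q$. Then $V(\sigma_1)=P+2\mu p-sq$ and $\|\sigma_1\|^2=1+2p+q$. Equating the two derivatives in (8) and using $P\mu=\Lambda$, we obtain
$$\Lambda\big(2q+(2p+q)^2\big)=\big(2Mp-s(2p+q)\big)^2\le(2M^2+s^2)\big(2p^2+(2p+q)^2\big).$$
It follows that
$$\Lambda\le2M^2+s^2.\tag{12}$$

**Step 3: (10), (11) and (12) are incompatible.** Let $\alpha=(\sqrt{13}-1)/2=1.3027\ldots$, so that $\alpha^2=3-\alpha$ and $\Lambda=(6+\alpha)/4$. Define
$$s_*=\frac{3-\alpha}6,\quad\mu_*=\frac\alpha2,\quad M_*=\frac{3+2\alpha}6,\quad F_*=\frac{6+\alpha}6,\quad P_*=\frac32+\alpha.$$
These satisfy $M_*=s_*+\mu_*<1$, $F_*=M_*^2/(1-s_*)$, $P_*=F_*+2M_*-s_*$ and
$$P_*\mu_*=\psi(M_*,s_*)=2M_*^2+s_*^2=\Lambda.$$

If $s<s_*$, then (12) gives $M>M_*$. The function $\psi$ increases in $M$ for $M>s$. Also
$$\psi(M_*,s)=M_*^2\,\frac{M_*-s}{1-s}+(2M_*-s)(M_*-s)$$
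decreases in $s$ for $s<M_*$. Thus $\psi(M,s)>\Lambda$, contradicting (10). So $s\ge s_*$.

In the variables $(\mu,s)$ we have $\psi=\mu\big((\mu+s)^2/(1-s)+2\mu+s\big)$, which increases in both. Hence (10) gives $\mu\le\mu_*$, that is, $P\ge P_*$.

Put $y=P-2\Lambda/P-1$, so that $F=y+1-s$. For $P\ge P_*$ we have $y\ge\frac12$ and $P\le y+1+\alpha$. Inequality (11) says that $G(P,s)<0$, where
$$G(P,s)=2s(\Lambda+P)+2(\Lambda-1)\frac{(y+1-s)^2}{1-s}+\Lambda-P^2.$$
Evaluating the four terms gives
$$12\,G(P_*,s_*)=(21+8\alpha)+(24+13\alpha)+(18+3\alpha)-(63+24\alpha)=0.$$
Moreover,
$$\partial_sG=2(\Lambda+P)+2(\Lambda-1)\Big(\frac{y^2}{(1-s)^2}-1\Big)>0,$$
and for $P\ge P_*$,
$$\begin{aligned}\partial_PG(P,s_*)&=2s_*+4(\Lambda-1)\Big(1+\frac y{1-s_*}\Big)\Big(1+\frac{2\Lambda}{P^2}\Big)-2P\\&>0.56+3.3(1+1.39y)-2(y+2.31)>0.\end{aligned}$$
Therefore $G(P,s)\ge G(P,s_*)\ge G(P_*,s_*)=0$, a contradiction. □

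## C Proof of Theorem 1

The upper bound follows from Appendix A, (5), (6) and Lemma 2. For equality, use the constants of Appendix B and take
$$\omega=(s_*,1-s_*),\qquad\Gamma=\begin{pmatrix}1&-3-\alpha\\\alpha^2&\alpha^2\end{pmatrix}.$$
The symmetric part of $\Gamma$ is the Gram matrix of the scalars $1$ and $-\alpha$. Lemma 1(b) gives a monotone pair in $\mathbb R^2$ with $f=(1,\alpha^2)$ and $\Gamma\omega=(-P_*,\alpha^2)$. By (5),
$$\|e\|^2=\frac{6-\alpha}2,\qquad\|u\|^2=\frac{33+\alpha}8=\Lambda\|e\|^2.$$

Now replace $B$ by $\epsilon(B+\tau I)$. For each $\tau>0$, a small $\epsilon>0$ makes $\|A\|<1$. The ratio $\|u\|^2/\|e\|^2$ does not depend on $\epsilon$ and tends to $\Lambda$ as $\tau\to0$. □

## D Proof of Theorem 2

We may assume that the pair is regular. Let $s_i=\omega_0+\dots+\omega_i$ and $s_{-1}=0$. Since $\Gamma_{ij}=f_{\max(i,j)}$, we have $\Gamma\omega=Lf$, where
$$(Lf)_i=s_if_i+\sum_{k>i}\omega_kf_k.$$
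For a vector $a$, put $G_i=\sum_{k\le i}\omega_ka_k$ and $G_{-1}=0$. The adjoint of $L$ in the weighted inner product is $(L^*a)_i=s_ia_i+G_{i-1}$. Using only $s_i-s_{i-1}=\omega_i$, we find
$$\omega_i(s_ia_i+G_{i-1})^2=\omega_is_is_{i-1}a_i^2+s_iG_i^2-s_{i-1}G_{i-1}^2.\tag{13}$$
Summing over $i$ yields
$$\|L^*a\|_\omega^2=\sum_i\omega_is_is_{i-1}a_i^2+\Big(\sum_i\omega_ia_i\Big)^2.$$

For $\gamma>1$, Cauchy–Schwarz gives
$$\Big(\sum_i\omega_ia_i\Big)^2\le R\sum_i\omega_i(\gamma^2-s_is_{i-1})a_i^2,\qquad R:=\sum_i\frac{s_i-s_{i-1}}{\gamma^2-s_is_{i-1}},$$
with equality for some $a\ne0$. Hence $\|L\|_\omega\le\gamma$ if $R\le1$, and $\|L\|_\omega=\gamma$ if $R=1$. Write $s_i=\gamma\tanh\theta_i$. The subtraction formula and the concavity of $\tanh$ on $[0,\infty)$ give
$$R=\frac1\gamma\sum_{i=0}^{r-1}\tanh(\theta_i-\theta_{i-1})\le\frac r\gamma\tanh\Big(\frac1r\operatorname{artanh}\frac1\gamma\Big).$$
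The right side equals one at $\gamma=\gamma_r$. Thus $\|L\|_\omega\le\gamma_r$, and (5) proves the first bound.

*Optimality.* Choose the weights so that the $\theta_i$ are equally spaced. Then $\|L\|_\omega=\gamma_r$. Vectors $f$ with distinct consecutive entries and $f_{r-1}\ne0$ are dense, and Lemma 1(b) realizes each of them by a symmetric pair. So $\gamma_r$ cannot be lowered.

*Shorter windows.* We have $m^{(j)}-g^*=\sum_{k<j}\omega_ku_k/s_{j-1}$. Its inner product with $v_i$ is $f_i$ for $i\ge j$. For $i<j$, write this inner product as $\bar f+\xi_i$, where $\sum_{i<j}\omega_i\xi_i=0$. Then
$$\langle u,v_i\rangle=\begin{cases}s_{j-1}\xi_i+s_{j-1}\bar f+\sum_{k\ge j}\omega_kf_k,&i<j,\\ s_if_i+\sum_{k>i}\omega_kf_k,&i\ge j.\end{cases}$$
The component $\xi$ is multiplied by $s_{j-1}\le1$, and $e_\perp$ is unchanged. The remaining component $(\bar f,f_j,\dots,f_{r-1})$ is orthogonal to both. It is transformed by the operator $L$ for the $r-j+1$ weights $(s_{j-1},\omega_j,\dots,\omega_{r-1})$, whose norm is at most $\gamma_{r-j+1}$.

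*Distance from $g_0$.* Apply (13) with $s_i-1$ in place of $s_i$. Both boundary terms of the sum vanish, so
$$\|(L^*-I)a\|_\omega^2=\sum_i\omega_i(1-s_i)(1-s_{i-1})a_i^2\le\|a\|_\omega^2.$$
Therefore $\|m-g_0\|=\|(L-I)f\|_\omega\le\|e\|$. □

## E Proof of Theorem 3

We may assume $\lambda>0$ and $e\ne0$. Let $\delta_0,\dots,\delta_{r-1}$ be the standard basis of $\mathbb R^r$. Define the orthogonal matrix $S$ by $S\delta_i=\delta_{i+1}$ for $i<r-1$ and $S\delta_{r-1}=-\delta_0$. For $e'=\frac{\sqrt\lambda}2\mathbf 1$ we have
$$(I-S)S^ie'=\sqrt\lambda\,\delta_i,\qquad0\le i<r.$$
The window generated by $\hat A=A\oplus S$ from $\hat e=(e,e')$ is monotone, and its difference matrix satisfies $\|\hat Uc\|=Q(c)$. Its unregularized extrapolation therefore uses the same coefficients $c$ and has first component $u$. Theorem 1 gives
$$\|u\|^2\le\Lambda\|\hat e\|^2=\Lambda(1+z)\|e\|^2,\qquad z:=\frac{\lambda r}{4\|e\|^2}.$$

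Now let $\|A\|\le1$. Since $U\mathbf 1=g_r-g_0$, we have $Q(\mathbf 1/r)^2\le4\|e\|^2/r^2+\lambda/r$. Hence
$$\|c\|_1^2\le r\|c\|^2\le\frac r\lambda Q(c)^2\le1+\frac1z.\tag{14}$$
As $\|u\|\le\|c\|_1\|e\|$, this gives $\|u\|^2\le(1+1/z)\|e\|^2$. Use the first bound when $z\le1/\Lambda$ and the second otherwise. □

## F Proof of Lemma 3

We may assume $e\ne0$. Consider the pair $(\hat B,\hat e)$ of Appendix E, where $\hat B=I-\hat A$. Its difference matrix has full column rank. Also $\langle y,\hat By\rangle\ge\frac12\|\hat By\|^2>0$ for every nonzero $y$ in its space $\mathcal K_{r-1}$. So the pair is regular.

Write $\hat y=\sum_ic_i\hat A^i\hat e=\sum_ja_ju_j$. By Lemma 1, the hypothesis says that $\sum_ja_j^2/\omega_j\le K^2$. By (6) and Cauchy–Schwarz,
$$\|\hat y-\hat e\|^2=\sum_i\omega_i\Big(\sum_{j>i}a_j\|\sigma_i-\sigma_j\|^2\Big)^2\le K^2\sum_{i<j}\omega_i\omega_j\|\sigma_i-\sigma_j\|^4.$$
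Let $\tau_i=\|\sigma_i\|\sigma_i$. The standard identity
$$\langle\tau_i-\tau_j,\sigma_i-\sigma_j\rangle=\tfrac12(\|\sigma_i\|+\|\sigma_j\|)\big(\|\sigma_i-\sigma_j\|^2+(\|\sigma_i\|-\|\sigma_j\|)^2\big)$$
implies $\|\sigma_i-\sigma_j\|^2\le2\|\tau_i-\tau_j\|$. In addition,
$$\sum_{i<j}\omega_i\omega_j\|\tau_i-\tau_j\|^2\le\sum_i\omega_i\|\tau_i\|^2=\|f\|_\omega^2\le\|\hat e\|^2.$$
Thus $\|\hat y-\hat e\|\le2K\|\hat e\|$.

The first component of $\hat y$ is $y=\sum_ic_ig_i-g^*$, and so $\|y\|\le(1+2K\sqrt{1+z})\|e\|$. Since $K\ge1$, this is at most $\sqrt{10}\,K\|e\|$ when $z\le1/9$. When $z>1/9$, the argument for (14) gives $\|y\|\le K\sqrt{1+1/z}\,\|e\|\le\sqrt{10}\,K\|e\|$. □

## G Proof of Theorem 4

Write $Y=[e,Ae,\dots,A^re]$ and $N=[n_0,\dots,n_r]$. Let $c$ be the coefficients computed from the noisy window.

*Part (a).* Let $U_0$ and $Q_0$ belong to the noiseless window. Then $\|U-U_0\|\le2\nu\le\sqrt\lambda$. For every $a$ it follows that
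$$|Q(a)-Q_0(a)|\le\sqrt\lambda\|a\|\le\min\{Q(a),Q_0(a)\}.$$
So $Q$ and $Q_0$ agree within a factor two, and $c$ minimizes $Q_0$ within a factor four. Lemma 3 gives $\|\sum_ic_iA^ie\|\le4\sqrt{10}\|e\|$.

Next, $\sqrt\lambda\|c\|\le Q(\mathbf 1/r)\le2(\|e\|+\nu)/r+\sqrt{\lambda/r}$. Hence
$$\Big\|\sum_ic_in_i\Big\|\le\nu\|c\|\le\frac{\|e\|+\nu}r+\frac\nu{\sqrt r}.$$
Adding the two bounds proves (a).

*Part (b).* We use Theorem II.13 of Davidson & Szarek (2001). For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the events $s_{\max}>\sqrt p+\sqrt q+t$ and $s_{\min}<\sqrt p-\sqrt q-t$ has probability at most $\exp(-t^2/2)$. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values.

Let $P$ be the orthogonal projection onto a fixed $(r+1)$-dimensional subspace containing the columns of $Y$, and take $t=\sqrt d/10$. With probability at least $1-3\exp(-d/200)$, we have $\|PN\|\le0.3\nu$, and all singular values of $(I-P)N$ lie in $[0.79\nu,1.2\nu]$.

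On this event, for every $a\in\mathbb R^{r+1}$, the planar vector $(\|Ya+PNa\|,\|(I-P)Na\|)$ is within $0.37\nu\|a\|$ of $(\|Ya\|,\nu\|a\|)$. Let $\tilde Y$ be the matrix obtained by placing $\nu I_{r+1}$ below $Y$. Then
$$0.63\|\tilde Ya\|\le\|(Y+N)a\|\le1.37\|\tilde Ya\|.\tag{15}$$

The columns of $\tilde Y$ form a nonexpansive window, generated by the direct sum of $A$ and a cyclic shift. By (15), for every $\lambda>0$ the vector $c$ minimizes the objective of this window within the factor $K=1.37/0.63$. Lemma 3 and (15) now give
$$\|m-g^*\|\le1.37\sqrt{10}\,K\sqrt{\|e\|^2+\nu^2}\le10\sqrt{\|e\|^2+\nu^2}.\qquad\square$$
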